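\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Optimality Conditions in Vector Optimization\\ without Continuous Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove necessary conditions of Fritz John and Kuhn-Tucker type for weak efficiency in vector problems with inequality and equality constraints. The data are assumed only to be continuous near the minimizer and differentiable at this single point. For each critical direction we find a multiplier and a sequence, approaching the minimizer in this direction, on which no term of the Lagrange function falls below its value at the minimizer. This gives conditions of second and of every higher order, and it implies the second-order conditions of Ivanov for C$^1$ problems. We also determine how much smoothness is needed to state the second-order condition along rays. It holds for all problems whose gradients have modulus of continuity $\omega$ if and only if $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$. For strictly differentiable problems with quasinormal constraints, the full form of our conditions is necessary and sufficient for weak local efficiency. No convexity or invexity is required.
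\end{abstract}

\section{Introduction}\label{s1}

Second-order multiplier rules serve to discard stationary points which are not optimal, and much work has gone into proving them with as little smoothness as possible.

We study this question for the vector problem
\medskip

Minimize$\quad f(x)\quad$subject to$\quad x\in X,\; g(x)\leqq0,\; h(x)=0$.\hfill (P)
\medskip

\noindent
Here $X\subset\R^s$ is open and $f$, $g$, $h$ map $X$ into $\R^n$, $\R^m$, $\R^p$. Either group of constraints may be absent. With a triple $y=(\lambda,\mu,\nu)$ we associate the Lagrange function
\[
L_y(x)=\ip{\lambda}{f(x)}+\ip{\mu}{g(x)}+\ip{\nu}{h(x)}.
\]
The radial second-order derivative of a function $\varphi$ is
\[
\varphi''(x,d)=\lim_{t\downarrow0}2t^{-2}[\varphi(x+td)-\varphi(x)-t\nabla\varphi(x)d].
\]

Our starting point is the following result of Ivanov \cite[Theorem 2]{iva13}. It extends a scalar theorem of Ginchev and Ivanov \cite{gi08}. For twice differentiable data see Ben-Tal \cite{ben80}. The standard notions in the statement are recalled in Section \ref{s3}.

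\begin{proposition}[\cite{iva13}]\label{pr1}
Let $\bar x$ be a weak local Pareto minimizer of {\rm (P)} without equality constraints. Assume that $f$ and the active constraints are of class {\rm C}$^1$ and that the other constraints are continuous at $\bar x$. Assume also that, for each critical direction $d$, the objectives and active constraints whose gradients at $\bar x$ are orthogonal to $d$ have finite radial second-order derivatives in direction $d$. Then for each critical $d$ there is a nonzero $y=(\lambda,\mu)\geqq0$ with
\[
\ip{\mu}{g(\bar x)}=0,\qquad \nabla L_y(\bar x)=0,\qquad L_y''(\bar x,d)\geqq0.
\]
\end{proposition}

This result has two smoothness hypotheses, and both are imposed on the individual functions. One controls their increments between points close to $\bar x$. The other controls their second-order difference quotients.

Related multiplier rules keep a hypothesis of the first kind. Guti\'errez, Jim\'enez, Novo \cite{gjn10} and Feng, Li \cite{fl18} admit equality constraints and require derivatives which are continuous or stable at $\bar x$. P\'ales, Zeidan \cite{pz94} and Huy, Kien, Lee, Tuyen \cite{hklt19} work with strictly differentiable constraints. An and Tuyen \cite{at25} state their conditions through the Lagrange function, for C$^{1,1}$ data. Xiao, Tuyen, Yao, Wen \cite{xtyw17} extend the Kuhn-Tucker conditions of \cite{iva14} to locally Lipschitz data, with Clarke derivatives in place of gradients. The conditions for arbitrary functions in \cite{iva15} are of another type, since they concern the derivatives of a scalarizing maximum function.

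At first order much less is needed. Halkin \cite{hal74} proved the Fritz John rule for data which are continuous near $\bar x$ and differentiable at $\bar x$. This suggests three questions:

1) Is there a second-order multiplier rule under Halkin's hypotheses alone?

2) How much smoothness is needed to state it with the radial derivative?

3) Can the rule be strengthened until it becomes sufficient, without convexity or invexity?

We answer all three. In Section \ref{s2} we prove a nonlinear theorem of the alternative, which takes the place of the linear one used in \cite{iva13}. In Section \ref{s3} we derive the main result, Theorem \ref{th1}, and its directional form, Theorem \ref{th2}. The latter provides, for each critical direction $d$, a multiplier and points $u_k=\bar x+t_kd+o(t_k)$ such that
\[
\lambda_i[f_i(u_k)-f_i(\bar x)]\geqq0,\qquad \mu_jg_j(u_k)\geqq0,\qquad \nu_lh_l(u_k)\geqq0
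\]
for all $i$, $j$, $l$. There is no remainder term, so conditions of all orders follow at once. Neither smoothness hypothesis of Proposition \ref{pr1} is used. As far as we know, no second-order multiplier rule was available in this generality.

In Section \ref{s4} we return to radial derivatives. We recover Proposition \ref{pr1}, show that its literal statement is false for differentiable data, and prove that the critical H\"older exponent of the gradients is $1/2$. In Section \ref{s5} we show that the conditions of Theorem \ref{th1} characterize the weak local minimizers of strictly differentiable problems with quasinormal constraints. We also treat isolated minimizers there.

Several of our tools are borrowed. Brouwer's theorem is the basis of Halkin's proof. Ivanov \cite{iva24} applies Kakutani's theorem to a map which sends a direction to a multiplier and the multiplier to the negative gradient of the Lagrange function. His second-order statement there assumes twice differentiable data. Our map has a similar shape, but it acts on the values of the functions before any passage to the limit. Multipliers formed from normalized constraint violations, and the notion of quasinormality, come from Hestenes \cite{hes75} and Bertsekas, Ozdaglar \cite{bo02}. Directional quasinormality was introduced in \cite{byz19,bch19}.

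We do not look for the weakest constraint qualification. Cone constraints and functions which are not differentiable at $\bar x$, admitted in some of the papers above, are not considered here.

\section{A Nonlinear Theorem of the Alternative}\label{s2}

The signs $<$ and $\leqq$ between vectors are understood componentwise. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of the absolute values of the components, and $B(x,\rho)$ for the closed Euclidean ball.

Let $J$ be a $q\times s$ matrix. Split $\{1,\ldots,q\}$ into three sets $N_0$, $N_1$, $N_2$, which will index strict inequalities, nonstrict inequalities and equations. Put
\[
Y=\{y\in\R^q\mid y_i\geqq0,\; i\in N_0\cup N_1\},\qquad
M=\{y\in Y\mid J^Ty=0,\; |y|_1=1\}.
\]
For $b\in\R^q$ let $V(b)$ be the largest of the numbers $0$, $b_i$ $(i\in N_0\cup N_1)$ and $|b_i|$ $(i\in N_2)$. The function $V$ is sublinear, $V(b)\leqq|b|$, and
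\[
\ip{y}{b}\leqq|y|_1V(b)\quad\text{for all } y\in Y.
\]
We say that $y$ \emph{agrees with} $b$ if $y_ib_i\geqq0$ for every $i$.

For $z\in Y$ define the \emph{sign cone}
\[
Q(z)=\{y\in\R^q\mid y_iz_i>0\text{ whenever }y_i\ne0\}.
\]
It is a closed convex polyhedral cone with $z\in Q(z)\subset Y$. There are only finitely many sign cones, and we use this in two ways. First, we fix a finite set $M_0\subset M$ which meets every sign cone that meets $M$. Second, we apply Hoffman's error bound for linear systems \cite{hof52} to each system $c\in Q$, $J^Tc=v$. It gives a constant $\kappa>0$ such that, for every sign cone $Q$, every $y\in Q$ and every $v\in J^TQ$, there exists $c$ with
\begin{equation}\label{hof}
c\in Q,\qquad J^Tc=v,\qquad |c-y|_1\leqq\kappa\,|J^Ty-v|.
\end{equation}

\begin{lemma}\label{le1}
Let $c\in Y$ agree with $b\in\R^q$, and let $w=-J^Tc$. Then
\[
|w|\leqq\kappa V(b-Jw).
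\]
\end{lemma}

\begin{proof}
Use (\ref{hof}) with $Q=Q(c)$, $y=0$, $v=-w$. We get $c'\in Q(c)$ with $J^Tc'=-w$ and $|c'|_1\leqq\kappa|w|$. The vector $c'$ also agrees with $b$. Hence
\[
0\leqq\ip{c'}{b}=\ip{c'}{b-Jw}-|w|^2\leqq\kappa|w|\,V(b-Jw)-|w|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{le2}
Let $G:B(x,\rho)\to\R^q$ be continuous, and suppose that
\begin{equation}\label{close}
\kappa V\bigl(G(u)-J(u-x)\bigr)<\rho\quad\text{for all } u\in B(x,\rho).
\end{equation}
Then at least one of the following statements is true.

{\rm (I)} Some $u\in B(x,\rho)$ solves the system
\[
G_i(u)<0\;\,(i\in N_0),\qquad G_i(u)\leqq0\;\,(i\in N_1),\qquad G_i(u)=0\;\,(i\in N_2).
\]

{\rm (II)} There are $u\in B(x,\rho)$, $y\in M_0$ and $c\in Y$ such that $y$ and $c$ agree with $G(u)$ and $u=x-J^Tc$. Moreover, $u$ is a limit of points $u_k\in B(x,\rho)$ such that $y_iG_i(u_k)>0$ for all $i\in N_1\cup N_2$ with $y_i\ne0$.
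\end{lemma}

\begin{proof}
Assume that (I) is false. For $\eps>0$ let $G^\eps$ be obtained from $G$ by adding $\eps$ to the components with index in $N_0$. By compactness, $G^\eps$ satisfies (\ref{close}) for all small $\eps$. Fix such an $\eps$ and put
\[
z_i(u)=\max\{G^\eps_i(u),0\}\;\,(i\in N_0\cup N_1),\qquad z_i(u)=G^\eps_i(u)\;\,(i\in N_2).
\]
A zero of $z$ would solve the system in (I). Hence $\zeta(u)=z(u)/|z(u)|_1$ is defined and continuous on $B(x,\rho)$. By the definition of $z$,
\begin{equation}\label{sign}
v\in Q(z(u)),\; v_i\ne0\quad\Longrightarrow\quad v_iG_i^\eps(u)>0.
\end{equation}

Let $\Pi$ be the metric projection onto $B(0,\rho)$. By Brouwer's theorem the map
\[
w\mapsto\Pi\bigl(-\kappa\rho\,J^T\zeta(x+w)\bigr)
\]
has a fixed point $w\in B(0,\rho)$. Write $u_\eps=x+w$, $\zeta_\eps=\zeta(u_\eps)$ and $Q_\eps=Q(z(u_\eps))$. We have $w=-\theta J^T\zeta_\eps$ for some $\theta>0$, and $\theta\zeta_\eps$ agrees with $G^\eps(u_\eps)$. Lemma \ref{le1} and (\ref{close}) for $G^\eps$ give $|w|<\rho$. So the projection does not move its argument, that is,
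\[
u_\eps=x-J^Tc_\eps,\quad\text{where}\quad c_\eps=\kappa\rho\,\zeta_\eps\in Q_\eps.
\]
In particular $\kappa|J^T\zeta_\eps|=|w|/\rho<1$. Now use (\ref{hof}) with $Q=Q_\eps$, $y=\zeta_\eps$, $v=0$. It gives $y'\in Q_\eps$ with $J^Ty'=0$ and $|y'-\zeta_\eps|_1<1$. Since $|\zeta_\eps|_1=1$, we have $y'\ne0$. Thus $Q_\eps$ meets $M$, and therefore it meets $M_0$.

Choose $\eps_k\downarrow0$ so that all the cones $Q_{\eps_k}$ equal one cone $Q$ and the bounded sequences $u_k=u_{\eps_k}$ and $c_{\eps_k}$ converge, say to $u$ and $c$. Then $c\in Q$ and $u=x-J^Tc$. Take $y\in Q\cap M_0$. By (\ref{sign}), both $v=y$ and $v=c$ satisfy $v_iG_i^{\eps_k}(u_k)>0$ whenever $v_i\ne0$. Letting $k\to\infty$ we see that $y$ and $c$ agree with $G(u)$. The last claim in (II) holds because $G_i^{\eps_k}=G_i$ for $i\in N_1\cup N_2$.
\end{proof}

\section{Necessary Conditions of All Orders for Weak Local Minimum}\label{s3}

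We first fix the terminology. Let $S$ be the feasible set of (P), let $\bar x\in S$, and let $A(\bar x)=\{j\mid g_j(\bar x)=0\}$. Our standing hypothesis is the following.

\medskip\noindent
{\bf (H)} The functions $f$, $h$ and $g_j$, $j\in A(\bar x)$, are continuous in a neighbourhood of $\bar x$ and Fr\'echet differentiable at $\bar x$. The remaining $g_j$ are continuous at $\bar x$.
\medskip

Put
\[
G(x)=\bigl(f(x)-f(\bar x),\;(g_j(x))_{j\in A(\bar x)},\;h(x)\bigr),
\]
\[
J=\nabla G(\bar x),\qquad r(x)=G(x)-J(x-\bar x).
\]
We use the notation of Section \ref{s2}, with $N_0$, $N_1$, $N_2$ indexing the three blocks of $G$. The elements of $Y$ are written as $y=(\lambda,\mu,\nu)$, with $\mu_j=0$ for $j\notin A(\bar x)$. Then $M$ is the set of normalized Fritz John multipliers at $\bar x$, and
\begin{equation}\label{lag}
\nabla L_y(\bar x)=0,\qquad L_y(x)-L_y(\bar x)=\ip{y}{G(x)}=\ip{y}{r(x)}\qquad(y\in M).
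\end{equation}
The map $G$ is \emph{strictly differentiable} at $\bar x$ if the Lipschitz constant of $r$ on $B(\bar x,t)$ tends to zero with $t$. Every C$^1$ map has this property.

\begin{definition}
The point $\bar x$ is a \emph{weak local Pareto minimizer} if no feasible $x$ near $\bar x$ satisfies $f(x)<f(\bar x)$. A direction $d$ is \emph{critical} if $V(Jd)=0$, that is,
\[
\nabla f(\bar x)d\leqq0,\qquad \nabla g_j(\bar x)d\leqq0\;\,(j\in A(\bar x)),\qquad\nabla h(\bar x)d=0.
\]
\end{definition}

For $y\in M$ let $W(y)$ be the set of all $x\in X$ such that $\mu_jg_j(x)>0$ whenever $\mu_j\ne0$, and $\nu_lh_l(x)>0$ whenever $\nu_l\ne0$.

\begin{definition}[cf.\ \cite{hes75,bo02,byz19,bch19}]
The constraints are \emph{quasinormal at} $\bar x$ if $\bar x\notin\cl W(y)$ for every $y\in M$ with $\lambda=0$. They are \emph{quasinormal in direction} $d$ if there are no $y\in M$ with $\lambda=0$ and sequences $t_k\downarrow0$, $d_k\to d$ such that $\bar x+t_kd_k\in W(y)$ for all $k$.
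\end{definition}

The first property implies the second one for all $d$. It holds under the Mangasarian-Fromovitz qualification, which excludes multipliers with $\lambda=0$. It also holds for affine constraints, since then $W(y)$ is empty for such multipliers.

\begin{lemma}\label{le3}
Assume {\rm (H)}. Let $x,u\in X$ and $u=x-J^Tc$, where $c\in Y$ agrees with $G(u)$. Then
\begin{equation}\label{est1}
|u-x|\leqq\kappa V(J(x-\bar x))+\kappa V(r(u)).
\end{equation}
If $G$ is strictly differentiable at $\bar x$ and $x$, $u$ lie in a sufficiently small neighbourhood of $\bar x$, then also
\begin{equation}\label{est2}
|u-x|\leqq2\kappa V(G(x)).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{le1} with $b=G(u)$ and $w=u-x$, and observe that
\begin{equation}\label{ident}
G(u)-J(u-x)=J(x-\bar x)+r(u)=G(x)+r(u)-r(x).
\end{equation}
The first equality gives (\ref{est1}). The second one gives (\ref{est2}) on any neighbourhood in which $\kappa|r(u)-r(x)|\leqq|u-x|/2$.
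\end{proof}

The next theorem is our main result.

\begin{theorem}\label{th1}
Let $\bar x$ be a weak local Pareto minimizer of {\rm (P)}, and assume {\rm (H)}. Then there are $\delta>0$ and $C>0$ with the following property. For every $x\in B(\bar x,\delta)$ there exist a point $u\in X$ with $|u-\bar x|\leqq C|x-\bar x|$ and a multiplier $y=(\lambda,\mu,\nu)\in M_0$ such that

{\rm (a)} $\lambda_i[f_i(u)-f_i(\bar x)]\geqq0$, $\;\mu_jg_j(u)\geqq0$, $\;\nu_lh_l(u)\geqq0$ for all $i$, $j$, $l$;

{\rm (b)} $u=x-J^Tc$ for some $c\in Y$ which agrees with $G(u)$;

{\rm (c)} $u\in\cl W(y)$.
\end{theorem}

\begin{proof}
Choose $\rho>0$ so small that $B(\bar x,2\rho)\subset X$ and the following hold on this ball: $G$ is continuous, the inactive constraints are negative, no feasible point satisfies $f(u)<f(\bar x)$, and
\[
\kappa|r(u)|\leqq|u-\bar x|/4.
\]
Choose $\delta\in(0,\rho]$ with $\kappa\|J\|\delta<\rho/2$, and let $x\in B(\bar x,\delta)$. Then $B(x,\rho)\subset B(\bar x,2\rho)$. By (\ref{ident}), for all $u\in B(x,\rho)$,
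\[
\kappa V\bigl(G(u)-J(u-x)\bigr)\leqq\kappa\|J\|\delta+\kappa|r(u)|<\rho.
\]
So Lemma \ref{le2} applies. A solution of the system in (I) would be a feasible point with $f(u)<f(\bar x)$. Hence (II) holds, and it provides $u$ and $y$ satisfying (a), (b), (c). Finally, (\ref{est1}) gives
\[
|u-\bar x|\leqq(1+\kappa\|J\|)\,|x-\bar x|+|u-\bar x|/4,
\]
so we may take $C=\frac43(1+\kappa\|J\|)$.
\end{proof}

For $y\in M$ and $\gamma>1$ we use the upper derivative of order $\gamma$ (see Studniarski \cite{stu86})
\[
\overline D^{\gamma}L_y(\bar x,d)=\limsup_{t\downarrow0,\;d'\to d}\;t^{-\gamma}\,[L_y(\bar x+td')-L_y(\bar x)].
\]
The lower derivative $\underline D^{\gamma}L_y(\bar x,d)$ is the corresponding lower limit. If $L_y$ is twice differentiable at $\bar x$, then both derivatives of order $2$ equal $\frac12\ip{d}{\nabla^2L_y(\bar x)d}$.

\begin{theorem}\label{th2}
Let the hypotheses of Theorem \ref{th1} hold, and let $d$ be critical. Then for all small $t>0$ there are points $u(t)=\bar x+td+o(t)$ and multipliers $y(t)\in M_0$ which satisfy {\rm (a)}, {\rm (b)}, {\rm (c)} with $x=\bar x+td$.

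Let $y=(\lambda,\mu,\nu)$ be any element of the finite set $M_0$ which equals $y(t)$ for arbitrarily small $t$. Then $\nabla L_y(\bar x)=0$,
\begin{equation}\label{compl}
\lambda_i\nabla f_i(\bar x)d=0\;\,(i=1,\ldots,n),\qquad\mu_j\nabla g_j(\bar x)d=0\;\,(j\in A(\bar x)),
\end{equation}
\begin{equation}\label{allorders}
\overline D^{\gamma}L_y(\bar x,d)\geqq0\quad\text{for every }\gamma>1.
\end{equation}
If the constraints are quasinormal in direction $d$, then $\lambda\ne0$.
\end{theorem}

\begin{proof}
Let $u(t)$ and $y(t)$ be given by Theorem \ref{th1} for $x=\bar x+td$. Since $V(Jd)=0$ and $|u(t)-\bar x|\leqq Ct|d|$, estimate (\ref{est1}) yields
\begin{equation}\label{est3}
|u(t)-\bar x-td|\leqq\kappa V(r(u(t)))=o(t).
\end{equation}

Take $t_k\downarrow0$ with $y(t_k)=y$. The terms of the sum $\sum_iy_i(Jd)_i=\ip{J^Ty}{d}=0$ are nonpositive, so all of them vanish. This is (\ref{compl}). By (a) and (\ref{lag}) we have $L_y(u(t_k))\geqq L_y(\bar x)$, and by (\ref{est3}) we have $(u(t_k)-\bar x)/t_k\to d$. This proves (\ref{allorders}).

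By (c) there are $v_k\in W(y)$ with $|v_k-u(t_k)|\leqq t_k^2$. Then $(v_k-\bar x)/t_k\to d$, so quasinormality in direction $d$ rules out $\lambda=0$.
\end{proof}

In the next example Theorem \ref{th2} excludes a stationary point which Proposition \ref{pr1} cannot exclude.

\begin{example}\label{ex1}
Let $X=\R^3$, $a\in\R$, $\gamma>1$, and let $\psi_1$, $\psi_2$ be continuous functions with $\psi_i(x)=o(|x|)$. Consider
\[
f_1(x)=x_2+\psi_1(x),\quad f_2(x)=x_3+\psi_2(x),\quad g(x)=a|x_1|^\gamma-f_1(x)-f_2(x).
\]
At $\bar x=0$ the only multiplier is $y=(\frac13,\frac13,\frac13)$, we have $L_y(x)=a|x_1|^\gamma/3$, and $d=(1,0,0)$ is critical. By (\ref{allorders}), the origin is not a weak local minimizer if $a<0$. For $a\geqq0$ it is one, because $f_1+f_2\geqq0$ on $S$.

We may take $\psi_i(x)=|x|^{3/2}w_i(x)$ with $w_i$ positive, continuous and nowhere differentiable. Then $f_i$ is differentiable only at the origin, it is not Lipschitz on any ball, and $f_i''(0,d)=+\infty$ for all $d\ne0$. We may also take $\psi_i=0$ and $\gamma=4$. Then the data are polynomials, and the conditions of Proposition \ref{pr1} hold for every $a$.
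\end{example}

Continuity near $\bar x$ cannot be omitted from (H), even when there are no equality constraints.

\begin{example}\label{ex2}
On $\R^2$ let $f(x)=x_2$ for $x_2\geqq0$ and $f(x)=x_2-x_1^2$ for $x_2<0$. Let $g(x)=-x_1^2-f(x)$. Both functions are Fr\'echet differentiable at the origin. The feasible set is the half-plane $x_2\geqq0$, so the origin is a global minimizer. The only multiplier is $y=(\frac12,\frac12)$, and $L_y(x)=-x_1^2/2$. Hence (\ref{allorders}) fails for $\gamma=2$ and the critical direction $(1,0)$.
\end{example}

\section{Second-Order Conditions with the Radial Derivative}\label{s4}

In this section we move the points $u(t)$ back to the ray $\bar x+td$. The resulting error depends on two quantities. Put
\[
R(t)=\sup\{V(r(u))\mid u\in B(\bar x,t)\},
\]
and let $K(t)\in[0,+\infty]$ be the least common Lipschitz constant of the functions $L_y$, $y\in M_0$, on $B(\bar x,t)$. Under (H) we always have $R(t)=o(t)$.

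\begin{theorem}\label{th3}
Let the hypotheses of Theorem \ref{th1} hold, and let $K(t)$ be finite for small $t$. Let $d$ be critical with $|d|=1$, and let $y(t)$ be as in Theorem \ref{th2}. Then for all small $t>0$
\begin{equation}\label{rad1}
L_{y(t)}(\bar x+td)-L_{y(t)}(\bar x)\geqq-\kappa\,K(2t)\,R(2t).
\end{equation}
If $G$ is strictly differentiable at $\bar x$, then $K(t)\to0$ and, for all small $t>0$,
\begin{equation}\label{rad2}
L_{y(t)}(\bar x+td)-L_{y(t)}(\bar x)\geqq-2\kappa\,K(2t)\,V(G(\bar x+td)).
\end{equation}
\end{theorem}

\begin{proof}
For small $t$ the points $\bar x+td$ and $u(t)$ lie in $B(\bar x,2t)$. By (a) we have $L_{y(t)}(u(t))\geqq L_{y(t)}(\bar x)$. Therefore
\[
L_{y(t)}(\bar x+td)-L_{y(t)}(\bar x)\geqq-K(2t)\,|u(t)-\bar x-td|.
\]
Now (\ref{est3}) gives (\ref{rad1}). In the strictly differentiable case (\ref{est2}) gives (\ref{rad2}), and $K(t)\to0$ by (\ref{lag}).
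\end{proof}

\begin{theorem}\label{th4}
Let the hypotheses of Theorem \ref{th1} hold, and let $d$ be critical. Assume one of the following:

{\rm (i)} $G$ is strictly differentiable at $\bar x$ and $V(G(\bar x+td))=O(t^2)$;

{\rm (ii)} $K(t)$ is finite for small $t$ and $K(t)R(t)=o(t^2)$.

\noindent
Then there exists $y\in M_0$ which satisfies {\rm (\ref{compl})}, {\rm (\ref{allorders})} and
\begin{equation}\label{radial}
\limsup_{t\downarrow0}\;2t^{-2}[L_y(\bar x+td)-L_y(\bar x)]\geqq0.
\end{equation}
If the constraints are quasinormal in direction $d$, then $y$ can be taken with $\lambda\ne0$.
\end{theorem}

\begin{proof}
For $d=0$ inequality (\ref{radial}) is trivial and Theorem \ref{th2} gives the rest. Otherwise we may rescale $d$ so that $|d|=1$. Take $y$ from Theorem \ref{th2} and $t_k\downarrow0$ with $y(t_k)=y$. Under (i) the right-hand side of (\ref{rad2}) is $o(t^2)$, and under (ii) so is the right-hand side of (\ref{rad1}). It remains to put $t=t_k$.
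\end{proof}

Proposition \ref{pr1} is contained in case (i). Indeed, under its hypotheses $G$ is strictly differentiable. A component with $(Jd)_i<0$ is negative at $\bar x+td$ for small $t$, and a component with $(Jd)_i=0$ is $O(t^2)$ there. By (\ref{compl}) only components of the second kind occur in $L_y$. So the upper limit in (\ref{radial}) is the limit
\[
L_y''(\bar x,d)=\sum_{i:\,(Jd)_i=0}y_i\,G_i''(\bar x,d).
\]

Case (i) and estimate (\ref{rad2}) are close to the theory of Levitin, Milyutin, Osmolovskii \cite{lmo78} and to the results of \cite{gjn10,pz94}. We include them for comparison. The new case is (ii). It covers each of the following situations.

1) The functions $L_y$, $y\in M_0$, are of class C$^{1,1}$ near $\bar x$. Then $K(t)=O(t)$, and nothing beyond (H) is required of $f$, $g$, $h$.

2) The functions $L_y$, $y\in M_0$, are strictly differentiable at $\bar x$, and $r(x)=O(|x-\bar x|^2)$. The data need not be Lipschitz.

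3) The map $G$ is differentiable near $\bar x$ and $\|\nabla G(x)-J\|=o(|x-\bar x|^{1/2})$. This is so for C$^{1,\alpha}$ data with $\alpha>1/2$. The second-order difference quotients of the data may be unbounded.

The exponent $1/2$ is exact. Let $\omega:(0,+\infty)\to(0,+\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\downarrow0$. We say that (P) is \emph{of class} C$^{1,\omega}$ \emph{at} $\bar x$ if (H) holds, $G$ is differentiable near $\bar x$, and for some constant $C_1$
\[
\|\nabla G(x)-\nabla G(x')\|\leqq C_1\,\omega(|x-x'|)\quad\text{for all }x\ne x'\text{ near }\bar x.
\]

\begin{theorem}\label{th5}
The following statements are equivalent.

{\rm (i)} Whenever a problem {\rm (P)} is of class {\rm C}$^{1,\omega}$ at a weak local Pareto minimizer $\bar x$, for each critical direction $d$ there is $y\in M$ satisfying {\rm (\ref{radial})}.

{\rm (ii)} $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$.
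\end{theorem}

\begin{proof}
Assume (ii). As before, it is enough to consider $|d|=1$. By the mean value inequality and (\ref{lag}), for small $t$,
\[
R(t)\leqq C_1t\,\omega(t),\qquad K(t)\leqq C_1\,\omega(t).
\]
Choose $t_k\downarrow0$ with $\omega(2t_k)^2/t_k\to0$. Since $M_0$ is finite, we may assume that $y(t_k)=y$ for all $k$. By (\ref{rad1}),
\[
t_k^{-2}[L_y(\bar x+t_kd)-L_y(\bar x)]\geqq-2\kappa C_1^2\,\omega(2t_k)^2/t_k.
\]
The right-hand side tends to zero, which proves (i).

Assume that (ii) fails, so that $\sqrt t=O(\omega(t))$. On $\R^2$ consider
\[
g(x)=|x|^{3/2}-x_2,\qquad f(x)=-(1+|x|^{1/2})\,g(x)=-g(x)+|x|^{1/2}x_2-|x|^2.
\]
The functions $|x|^{3/2}$ and $|x|^{1/2}x_2$ are smooth away from the origin and positively homogeneous of degree $3/2$. Their gradients are therefore H\"older continuous with exponent $1/2$, and the problem is of class C$^{1,\omega}$ at $\bar x=0$. The origin is a global minimizer, since $f\geqq0$ on $S$. We have $\nabla f(0)=(0,1)=-\nabla g(0)$. Hence the only multiplier is $y=(\frac12,\frac12)$, and $d=(1,0)$ is critical. But $L_y(td)=-t^2/2$, so (i) fails.
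\end{proof}

The last example of this section shows that $o(t^2)$ cannot be replaced by $O(t^2)$ in Theorem \ref{th4}(ii), for a whole range of growth rates of the two factors. It also explains why Theorem \ref{th2} has to leave the ray.

\begin{example}\label{ex3}
Let $0<\alpha\leqq1$ and $\chi(\tau)=(\tau-1)/(1+\tau^2)$. For $x\in\R^2$ with $x_1\ne0$ put $\tau=x_2/|x_1|^{1+\alpha}$ and $\varphi(x)=x_1^2\chi(\tau)$. Put $\varphi(0,x_2)=0$. Consider
\[
g(x)=|x_1|^{1+\alpha}-x_2,\qquad f(x)=\varphi(x)-g(x).
\]
At a feasible point either $x_1=0$ or $\tau\geqq1$. Thus $f\geqq0$ on $S$, and the origin is a global minimizer.

The functions $\chi(\tau)$, $\chi'(\tau)$ and $\tau\chi'(\tau)$ are bounded. Hence $\varphi(x)=O(x_1^2)$, and $\varphi$ is differentiable with zero gradient on the line $x_1=0$. Elsewhere
\[
\frac{\partial\varphi}{\partial x_1}=x_1[2\chi(\tau)-(1+\alpha)\tau\chi'(\tau)],\qquad
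\frac{\partial\varphi}{\partial x_2}=|x_1|^{1-\alpha}\chi'(\tau).
\]
The only multiplier is $y=(\frac12,\frac12)$, and $L_y=\varphi/2$. It follows that
\[
R(t)=O(t^{1+\alpha}),\qquad K(t)=O(t^{1-\alpha}).
\]
The critical directions are $d=(d_1,0)$, and $L_y''(0,d)=-d_1^2$. So (\ref{radial}) fails for $d_1\ne0$.

For $\alpha=1$ the data are locally Lipschitz and differentiable everywhere, with $f''(0,d)=-4d_1^2$ and $g''(0,d)=2d_1^2$ in the critical directions. Therefore Proposition \ref{pr1} becomes false if C$^1$ is replaced by ``differentiable and locally Lipschitz''. The sign conditions (a) for $d=(1,0)$ hold at $u(t)=(t,t^2)$.
\end{example}

\section{Sufficiency of the Conditions}\label{s5}

The conditions of Proposition \ref{pr1} do not imply local optimality, as Example \ref{ex1} shows. In \cite{iva13} they are made sufficient for a global minimum by invexity assumptions. For strictly differentiable problems, the Kuhn-Tucker form of Theorem \ref{th1} implies local optimality without such assumptions.

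\begin{theorem}\label{th6}
Let $\bar x\in S$, assume {\rm (H)}, and let $G$ be strictly differentiable at $\bar x$. Consider the following statements.

{\rm (i)} The point $\bar x$ is a weak local Pareto minimizer.

{\rm (ii)} There are $\delta,C>0$ such that for every $x\in B(\bar x,\delta)$ conditions {\rm (a)} and {\rm (b)} hold for some $u\in X$ with $|u-\bar x|\leqq C|x-\bar x|$ and some $y\in M$ with $\lambda\ne0$.

\noindent
Then {\rm (ii)} implies {\rm (i)}. If the constraints are quasinormal at $\bar x$, the two statements are equivalent.
\end{theorem}

\begin{proof}
Assume (ii). Reduce $\delta$ so that (\ref{est2}) applies to every $x\in B(\bar x,\delta)$ and the corresponding $u$. Suppose that some feasible $x\in B(\bar x,\delta)$ satisfies $f(x)<f(\bar x)$. Then $V(G(x))=0$, and (\ref{est2}) forces $u=x$. For an index $i$ with $\lambda_i>0$, condition (a) now gives $f_i(x)\geqq f_i(\bar x)$. This contradiction proves (i).

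Assume (i) and quasinormality at $\bar x$. Take $\delta$ and $C$ from Theorem \ref{th1}. None of the finitely many closed sets $\cl W(y)$ with $y\in M_0$ and $\lambda=0$ contains $\bar x$. After reducing $\delta$, none of them meets $B(\bar x,C\delta)$. By (c), every multiplier provided by Theorem \ref{th1} then has $\lambda\ne0$.
\end{proof}

Strict differentiability is essential for the sufficiency.

\begin{example}\label{ex4}
On $\R^2$ let $g(x)=-x_2$, $f(0)=0$, and
\[
f(x)=x_2-\frac{4x_1^4x_2}{x_1^4+x_2^2}\quad\text{for }x\ne0.
\]
The fraction is at most $2x_1^2$ in absolute value, so (H) holds at the origin. For given $x$ take $u=(x_1,0)$, $y=(\frac12,\frac12)$ and $c=(\max\{x_2,0\},\max\{-x_2,0\})$. Then $G(u)=0$ and $u=x-J^Tc$, so statement (ii) holds. However, the points $(t,t^2)$ are feasible and $f(t,t^2)=-t^2$.
\end{example}

Under (H) alone we can still describe isolated minimizers.

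\begin{definition}
Let $\gamma>1$. A point $\bar x\in S$ is an \emph{isolated minimizer of order} $\gamma$ if there is $a>0$ such that
\[
\max_i\,[f_i(x)-f_i(\bar x)]\geqq a|x-\bar x|^\gamma\quad\text{for all feasible $x$ near $\bar x$}.
\]
\end{definition}

\begin{theorem}\label{th7}
Let $\bar x\in S$ and $\gamma>1$, and assume {\rm (H)}. Suppose that for each critical $d\ne0$ the constraints are quasinormal in direction $d$ and
\[
\underline D^{\gamma}L_y(\bar x,d)=\overline D^{\gamma}L_y(\bar x,d)\quad\text{for all $y\in M$ with $\lambda\ne0$},
\]
where infinite values are allowed. Then $\bar x$ is an isolated minimizer of order $\gamma$ if and only if for each critical $d\ne0$ there is $y\in M$ with $\lambda\ne0$ and $\overline D^{\gamma}L_y(\bar x,d)>0$.
\end{theorem}

\begin{proof}
Let $\bar x$ be an isolated minimizer with constant $a$. Then it is a weak local Pareto minimizer for the objectives $f_i(x)-a|x-\bar x|^\gamma$ under the same constraints. Since $\gamma>1$, the new problem satisfies (H) and has the same multipliers and critical directions. For a critical $d\ne0$, Theorem \ref{th2} gives $y\in M$ with $\lambda\ne0$ and
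\[
\overline D^{\gamma}L_y(\bar x,d)\geqq a\,|\lambda|_1\,|d|^\gamma>0.
\]

The converse is the usual compactness argument. If $\bar x$ is not an isolated minimizer of order $\gamma$, there are feasible points $x_k=\bar x+t_kd_k$ with $t_k\downarrow0$, $|d_k|=1$, $d_k\to d$ and $V(G(x_k))\leqq t_k^\gamma/k$. Dividing by $t_k$ and passing to the limit we get $V(Jd)=0$, so $d$ is a nonzero critical direction. For every $y\in M$,
\[
L_y(x_k)-L_y(\bar x)=\ip{y}{G(x_k)}\leqq t_k^\gamma/k.
\]
Hence $\overline D^{\gamma}L_y(\bar x,d)=\underline D^{\gamma}L_y(\bar x,d)\leqq0$ for all $y\in M$ with $\lambda\ne0$.
\end{proof}

For $\gamma=2$ and C$^2$ data this is the familiar second-order characterization of quadratic growth. In Theorem \ref{th7} only the Lagrange functions have to possess derivatives of order $\gamma$. In Example \ref{ex1}, for instance, the origin is an isolated minimizer of order $\gamma$ exactly when $a>0$, for every admissible choice of $\psi_1$ and $\psi_2$.

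\end{document}
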